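# Guarantees for Anomaly Detection in the Presence of Arbitrarily Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A detector for incomplete data is trained under one missing mechanism and is often deployed under another, unknown one. The generalization theorem of Xiao and Fan for their detector ImAD controls the mean anomaly score when the two mechanisms agree. In this work, we prove a guarantee that holds simultaneously for every rule deleting up to $k$ further entries, even a rule that sees the sample and the trained networks. Under the same norm constraints, the complexity term does not depend on $k$ and depends only polylogarithmically on the dimension and the width. Up to logarithms it never exceeds the original term, and at fixed norm ratios its explicit depth factor is $L^{1/2}$ instead of $L^{3/2}$. We also bound the probabilities of false alarms and missed detections at rate $1/n$, allowing the generator of pseudo-abnormal samples to be trained on the same data. Finally, we show that no such result holds for general families of deletion patterns, even for one neuron.

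## 1 Introduction

Anomaly detection is often applied to records with many absent entries, such as single-cell measurements and user ratings. Xiao and Fan [2024] introduced ImAD, which trains an imputer and a detector together with a generator of pseudo-abnormal samples. Their main result, Theorem 3.3 of that paper, says that the expected score falls on the correct side of the threshold with high probability. It requires training and test data to lose entries in the same way. They also note that the real mechanism is usually unknown, and their experiments show that a mismatch of mechanisms can reduce accuracy.

A direct remedy is a union bound over deletion patterns. With $k$ deletions among $m$ features, this multiplies the sample size by about $k\ln(em/k)$. That is prohibitive when $m$ exceeds $20{,}000$ and a constant fraction of entries is lost, as in their cell datasets.

We show that this factor is unnecessary. We approximate the *set* of scores that deletions can produce, and allow the approximating network to reach each score through a different pattern. The paper makes four contributions.

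- We extend the guarantee for ImAD to all mechanisms with a deletion budget, at only polylogarithmic cost.
- We obtain square-root dependence on depth in this worst-case setting while keeping the rate $n^{-1/2}$.
- We bound error probabilities at rate $1/n$, without assuming that the generator is independent of the training sample.
- We prove that the budget structure is essential.

## 2 Related Work

**Learning with deleted features.** Zemicheal and Dietterich [2019] evaluated anomaly detectors on imputed data. Globerson and Roweis [2006] and Dekel et al. [2010] studied linear classifiers under adversarial deletion. The latter gave risk bounds through a linear programming relaxation, an idea we also use. For a nonlinear network, the worst deletion is no longer found by a linear program.

**Norm-based generalization bounds.** The theorem of Xiao and Fan rests on the covering bound of Bartlett et al. [2017], whose sample size is cubic in depth. Shamir [2026] achieved linear depth dependence under weaker Frobenius constraints, with accuracy dependence $\epsilon^{-4}$. Neither treats test-time perturbations. For those, Mustafa et al. [2022] pay for a cover of the perturbation set, and Xiao et al. [2024] require entrywise $\ell_1$ bounds on the weights. In our setting both approaches cost a power of the dimension.

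**Techniques we borrow.** Our proofs use the following ideas.

- Maurey sampling [Pisier, 1981], sampling of zonotopes [Bourgain et al., 1989], and the median of means [Nemirovsky and Yudin, 1983].
- Randomized telescoping [Rhee and Glynn, 2015], which Daniely and Granot [2024] applied to describing neurons.
- Greedy matrix decomposition [Frieze and Kannan, 1999] and perceptron covers [Zhang, 2002].
- The ball-covering argument from the theory of attractors [Mallet-Paret, 1976].
- Two ideas of Shamir [2026] for the depth: a control variate in the leading singular directions, and charging variance to the norm lost at each layer.

## 3 Proposed Analysis

### 3.1 Problem Formulation and Motivation

ImAD consists of an imputer $h_\psi:\mathbb R^m\to\mathbb R^m$, a projector $f_\theta:\mathbb R^m\to\mathbb R^d$, and a generator $g_\phi:\mathbb R^d\to\mathbb R^m$. Each has $L$ layers of the form $\mathbf x\mapsto\sigma_l(\mathbf W_l\mathbf x)$. Missing entries are set to zero. A sample is declared abnormal when its score

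$$s(\mathbf x)=\|f_\theta(h_\psi(\mathbf x))\|$$

exceeds a fixed threshold $r_1$.

The normal training samples $\breve{\mathbf x}_1,\dots,\breve{\mathbf x}_n$ are i.i.d., possibly incomplete, and form the matrix $\breve{\mathbf X}$. The pseudo-abnormal samples are $\breve{\tilde{\mathbf x}}_i=g_\phi(\tilde{\mathbf z}_i)\odot\tilde{\mathbf m}_i$. Here the pairs of latent vectors and binary masks $(\tilde{\mathbf z}_i,\tilde{\mathbf m}_i)$ are i.i.d., with $\|\tilde{\mathbf z}_i\|\le r_2$.

Let $\|\cdot\|_\sigma$ be the spectral norm and $\|\cdot\|_{2,1}$ the sum of the Euclidean row norms.

**Assumption 3.1.** Every weight matrix of $f_\theta$ has $\|\mathbf W\|_\sigma\le\alpha_f$ and $\|\mathbf W\|_{2,1}\le b_f$, and likewise for $g_\phi$ and $h_\psi$. The activations are fixed, coordinatewise, $\rho$-Lipschitz, and zero at zero. All dimensions, including $m$ and $d$, are at most $\bar d$.

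This is the assumption of Xiao and Fan, with the conventions for multilayer perceptrons made explicit. For $f_\theta$ and $h_\psi$, our proofs need only the weaker condition that $b_f$ and $b_h$ bound the nuclear norms.

Put $\nu_f=b_f/\alpha_f$, and define $\nu_g,\nu_h$ in the same way. We may take these ratios to be at least one. Define

$$\nu=\max\{\nu_f,\nu_h\},\qquad \kappa=(\rho^2\alpha_f\alpha_h)^L,\qquad \Lambda=\ln(8nL\bar d),\qquad \zeta_*^2=L\nu^2\min\{L^2,\nu\}.$$

The complexity factor of Xiao and Fan is $\zeta=(1+L\nu_f^{2/3}+L\nu_h^{2/3})^{3/2}$, so $\zeta_*\le L^{3/2}\nu\le\zeta$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

### 3.2 Worst-Case Scores

For $E\subseteq[m]$, let $\mathbf x_{-E}$ be $\mathbf x$ with the entries in $E$ set to zero, and let $\mathbf x_E=\mathbf x-\mathbf x_{-E}$. Define

$$\Gamma_k(\mathbf x)=\{s(\mathbf x_{-E}):|E|\le k\},\qquad s_k^+(\mathbf x)=\max\Gamma_k(\mathbf x),\qquad s_k^-(\mathbf x)=\min\Gamma_k(\mathbf x).$$

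A *mechanism with budget $k$* is any randomized rule that selects a set $E$ with $|E|\le k$. It may depend on the test sample, the training data and the networks. It can therefore be MCAR, MAR, MNAR or adversarial. The original setting is $k=0$.

### 3.3 Theoretical Guarantees

Our first theorem, proved in Appendix A, controls the two kinds of detection error.

**Theorem 3.2.** *Suppose $\|\breve{\mathbf x}\|\le B$ almost surely, and put $\tilde B=r_2(\rho\alpha_g)^L$. Fix $\tau>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the training data, the following hold for all networks satisfying Assumption 3.1, all $0\le k\le m$, and all mechanisms with budget $k$.*

*(a) For a fresh normal sample,*

$$\mathbb P[s(\breve{\mathbf x}_{-E})>r_1]\le\frac2n\#\{i:s_k^+(\breve{\mathbf x}_i)\ge r_1-\tau\}+\frac Cn\left(\frac{\kappa^2B^2\zeta_*^2\Lambda^{11}}{\tau^2}+\ln\frac{2\bar d}\delta\right).$$

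*(b) For a fresh pseudo-abnormal sample,*

$$\mathbb P[s(\breve{\tilde{\mathbf x}}_{-E})\le r_1]\le\frac2n\#\{i:s_k^-(\breve{\tilde{\mathbf x}}_i)\le r_1+\tau\}+\frac Cn\left(\frac{\kappa^2\tilde B^2(\zeta_*^2+L^3\nu_g^2)\Lambda^{11}}{\tau^2}+\ln\frac{2\bar d}\delta\right).$$

*If $g_\phi$ is fixed in advance, the term $L^3\nu_g^2$ can be dropped.*

When the training samples keep a margin $\tau$ under $k$ deletions, both error probabilities are thus $\tilde O(1/n)$ for every mechanism with that budget. Worst-case scores are the appropriate quantities here, since the largest false alarm probability over these mechanisms is exactly $\mathbb P[s_k^+(\breve{\mathbf x})>r_1]$. Part (b) is uniform in the generator, so it covers joint training.

The next theorem, proved in Appendix B, strengthens the original bound on expectations.

**Theorem 3.3.** *Let $\ell:[0,\infty)\to[0,\gamma]$ be $\mu$-Lipschitz, and let the rows of $\breve{\mathbf X}$ be i.i.d. from any distribution. With probability at least $1-\delta$, for all $f_\theta,h_\psi$ satisfying Assumption 3.1 and all $k$,*

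$$\mathbb E\max_{|E|\le k}\ell(s(\breve{\mathbf x}_{-E}))\le\frac1n\sum_{i=1}^n\max_{|E|\le k}\ell\big(s((\breve{\mathbf x}_i)_{-E})\big)+\frac{C\mu\kappa\zeta_*\Lambda^7\|\breve{\mathbf X}\|_F}{n}+3\gamma\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

Suppose each output of $f_\theta$ is bounded by $\vartheta$, as Xiao and Fan assume. On the range of the score, the losses $s^2$ and $|r_2^2-s^2|$ then have $\mu\le2\vartheta\sqrt d$. Taking $k=0$ gives their inequalities (25) and (32), from which their theorem is derived, with $\zeta_*$ in place of $\zeta$ and a larger logarithmic factor. The same complexity term serves every $k$.

One might expect these results to hold for any family of deletion patterns. The following theorem, proved in Appendix C, shows that they do not.

**Theorem 3.4.** *Let $m\ge100$ and $n=\lfloor m/100\rfloor$. There are unit vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^m$ and a family $\mathcal E$ of subsets of $[m]$ with the following property. For every $I\subseteq[n]$, there is a unit vector $\mathbf w$ such that $\max_{E\in\mathcal E}\langle\mathbf w,(\mathbf x_i)_{-E}\rangle$ is at least $3/8$ for $i\in I$ and at most $1/4$ for $i\notin I$.*

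For this family, the worst-case score of a width-one ReLU network with $\kappa=\nu=1$ has Rademacher complexity at least $1/16$ on $\lfloor m/100\rfloor$ samples. In particular, Theorem 3.3 cannot be proved by approximating the score separately for every pattern.

## 4 Comparison with Existing Bounds

Table 1 lists sample sizes sufficient for a complexity term of at most $\epsilon\mu\kappa B$, with logarithms omitted. The stable-rank bound $\nu_F$ bounds $\|\mathbf W\|_F^2/\alpha^2$, and $\nu_1$ bounds the entrywise $\ell_1$ norm divided by $\alpha$. Under Assumption 3.1, they can be as large as $\nu$ and $\nu\sqrt{\bar d}$, respectively.

Table 1: Sample sizes.

| Result | Additional deletions | Sample size |
|---|---|---|
| Xiao and Fan [2024], via Bartlett et al. [2017] | none | $L^3\nu^2/\epsilon^2$ |
| Shamir [2026], scalar output | none | $L\nu_F^2/\epsilon^4$ |
| Xiao et al. [2024] | any family | $L^3\nu_1^2/\epsilon^2$ |
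| Theorem 3.3 | any budget | $L\nu^2\min\{L^2,\nu\}/\epsilon^2$ |

Without deletions, Shamir's bound can be smaller than ours at coarse accuracy or when $\nu_F\ll\nu$.

## 5 Conclusion

The guarantee for ImAD extends to unknown and adversarial missing mechanisms, with polylogarithmic dependence on the dimension and improved dependence on depth. Several limitations remain. The logarithmic powers are large, and the product $\kappa$ is still present. Computing $s_k^\pm$ is a combinatorial problem, although certified bounds can be substituted for them. Test samples that are more complete than the training samples are not covered. We do not know whether the factor $\min\{L^2,\nu\}$ is necessary under deletions.

## References

W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms*, 12, 1998.

P. Bartlett. The sample complexity of pattern classification with neural networks. *IEEE Transactions on Information Theory*, 44, 1998.

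P. Bartlett, D. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162, 1989.

A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. *ALT*, 2024.

O. Dekel, O. Shamir, and L. Xiao. Learning to classify with missing and corrupted features. *Machine Learning*, 81, 2010.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

A. Globerson and S. Roweis. Nightmare at test time: robust learning by feature deletion. *ICML*, 2006.

L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7, 1986.

J. Mallet-Paret. Negatively invariant sets of compact maps and an extension of a theorem of Cartwright. *Journal of Differential Equations*, 22, 1976.

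W. Mustafa, Y. Lei, and M. Kloft. On the generalization analysis of adversarial learning. *ICML*, 2022.

A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

F. Xiao and J. Fan. Unsupervised anomaly detection in the presence of missing values. *NeurIPS*, 2024.

J. Xiao, R. Sun, Q. Long, and W. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. *COLT*, 2024.

T. Zemicheal and T. Dietterich. Anomaly detection in the presence of missing values for weather data quality control. *COMPASS*, 2019.

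T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2, 2002.

## A Proof for Theorem 3.2

The main step is the following covering bound, proved in Appendix D.

**Lemma A.1.** *Let $\mathbf x_1,\dots,\mathbf x_N$ have norm at most $B$, and let $\epsilon\in(0,1]$. The pairs $(f_\theta,h_\psi)$ can be divided into at most*

$$\exp\big(C\zeta_*^2\epsilon^{-2}\ln^{11}(8NL\bar d/\epsilon)\big)$$

*classes with the following property. For two pairs in one class, the sets $\Gamma_k(\mathbf x_i)$ are within Hausdorff distance $\epsilon\kappa B$ for all $i$ and $k$.*

We repeatedly use a rescaling. Divide the inputs by their norm bound $B$ and the $l$-th matrix by its spectral bound $\alpha_l$. Replace $\sigma_l(t)$ by $\sigma_l(c_lt)/(\rho c_l)$, where $c_l=B\rho^{l-1}\alpha_1\cdots\alpha_l$. The resulting *normalized* network has inputs in the unit ball $\mathbb B$, weight matrices that are contractions, and 1-Lipschitz activations.

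**Lemma A.2.** *Fix $2n$ latent vectors of norm at most $r_2$, and let $\epsilon\in[1/n,1]$. There is a set of at most $\exp(CL^3\nu_g^2\Lambda/\epsilon^2)$ tuples of points in $\tilde B\mathbb B$ such that, for every generator, one tuple approximates each of its $2n$ outputs within $\epsilon\tilde B$.*

*Proof.* Normalize the generator and put $\eta=\epsilon/L$. Consider a layer with rows $\mathbf w_j$ and known inputs $\mathbf h_i\in\mathbb B$. Let $a_j$ be the least positive multiple of $\nu_g/\bar d$ that is at least $\|\mathbf w_j\|$. Then $\sum_ja_j\le2\nu_g$. Put $\eta_j^2=\eta^2a_j/(2\nu_g)$.

Start from $\hat{\mathbf w}_j=0$. While some $|\langle\mathbf w_j-\hat{\mathbf w}_j,\mathbf h_i\rangle|$ exceeds $\eta_j$, add $\pm\eta_j\mathbf h_i$ to $\hat{\mathbf w}_j$, using the sign of this inner product. Each step lowers $\|\mathbf w_j-\hat{\mathbf w}_j\|^2$ by at least $\eta_j^2$. There are therefore at most $\sum_ja_j^2/\eta_j^2\le4\nu_g^2/\eta^2$ steps. Each is specified by $(j,a_j,i,\pm)$ in $C\Lambda$ bits, and the final error on each input is at most $\eta$.

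Repeat this for each layer, projecting the approximate activations onto $\mathbb B$. The errors add up to at most $\epsilon$. □

The next lemma is a standard relative deviation bound, in the spirit of Bartlett [1998].

**Lemma A.3.** *Suppose that, on any $2n$ points, a function class splits into at most $\mathcal N$ parts of sup-norm diameter at most $\tau/2$. Let $\mathbb P_n$ be the empirical measure of $n$ i.i.d. samples. With probability at least $1-\delta$, every $F$ in the class satisfies*

$$\mathbb P[F\ge0]\le2\mathbb P_n[F\ge-\tau]+C\ln(2\mathcal N/\delta)/n.$$

*Proof.* Suppose $p=\mathbb P[F\ge0]>2\mathbb P_n[F\ge-\tau]+t$, where $nt\ge32$. By Chebyshev's inequality, with probability at least $1/2$ an independent second sample has at least $3np/4$ points with $F\ge0$.

Choose the parts and their representatives from the unordered union of the samples, and let $\hat F$ represent $F$. Let $Z$ and $Z'$ count the points with $\hat F\ge-\tau/2$ in the first and second samples. Then $Z'\ge3Z/2+3nt/4$. Hence $Z'-Z\ge(Z+Z')/5$ and $Z+Z'\ge3nt/4$.

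Swap the $i$-th points of the two samples independently at random. This leaves $Z+Z'$ unchanged. For each representative, Hoeffding's inequality bounds the probability of the two last inequalities by $e^{-3nt/200}$. The failure probability is thus at most $2\mathcal Ne^{-3nt/200}$. □

For part (a), apply Lemma A.3 to the functions $s_k^+-r_1$. Lemma A.1 with $N=2n$ and $\epsilon=\tau/(2\kappa B)$ supplies the parts. The choice of $k$ multiplies their number by at most $m+1$.

For part (b), use the functions $(\tilde{\mathbf z},\tilde{\mathbf m})\mapsto r_1-s_k^-(g_\phi(\tilde{\mathbf z})\odot\tilde{\mathbf m})$ and put $\epsilon=\tau/(6\kappa\tilde B)$. Apply Lemma A.2, and then apply Lemma A.1 to each approximating tuple after masking it. Since $s_k^-$ is $\kappa$-Lipschitz, the resulting parts have diameter at most $3\epsilon\kappa\tilde B=\tau/2$. For a fixed generator, Lemma A.2 is not needed.

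In both cases, the bound is trivial if $\epsilon<1/n$, and one part suffices if $\epsilon>1$. Use confidence $\delta/2$ for each case. Every mechanism with budget $k$ satisfies $s_k^-(\mathbf x)\le s(\mathbf x_{-E})\le s_k^+(\mathbf x)$, which completes the proof. □

## B Proof for Theorem 3.3

Put $B_0=\|\breve{\mathbf X}\|_F/\sqrt n$. Split the samples into $O(\Lambda)$ groups: those of norm at most $B_0$, and dyadic ranges of larger norms. Apply Lemma A.1 to each group and intersect the partitions. The error at $\breve{\mathbf x}_i$ is at most $\epsilon\kappa\max\{B_0,2\|\breve{\mathbf x}_i\|\}$.

For $\epsilon\in[1/n,1]$, the worst-case losses, indexed by the networks and $k$, therefore have an empirical $L_2$ cover of radius $3\epsilon\mu\kappa B_0$ and log-size at most $C\zeta_*^2\Lambda^{12}/\epsilon^2$. They all lie within $\mu\kappa B_0$ of the constant $\ell(0)$. Dudley's integral bounds their empirical Rademacher complexity by

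$$\hat{\mathcal R}\le C\mu\kappa B_0\left(\frac1n+\frac{\zeta_*\Lambda^6}{\sqrt n}\int_{1/n}^1\frac{d\epsilon}\epsilon\right)\le\frac{C\mu\kappa\zeta_*\Lambda^7\|\breve{\mathbf X}\|_F}n.$$

For a $[0,\gamma]$-valued class, with probability at least $1-\delta$, every expectation exceeds its empirical mean by at most $2\hat{\mathcal R}+3\gamma\sqrt{\ln(2/\delta)/(2n)}$. This gives the theorem. □

## C Proof for Theorem 3.4

Draw $\mathbf x_i$ for $i\in[n]$ and $\mathbf w_I$ for $I\subseteq[n]$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Let $\mathcal E$ consist of the sets $E(i,I)=\{j:x_{ij}\ne w_{Ij}\}$ with $i\in I$. Then

$$\langle\mathbf w_I,(\mathbf x_i)_{-E(i',I')}\rangle=\frac12\langle\mathbf w_I,\mathbf x_i\rangle+\frac12\Big(m\sum_jw_{Ij}x_{ij}w_{I'j}x_{i'j}\Big).$$

The inner product on the right is an average of $m$ independent signs. So is the bracket, unless $(i,I)=(i',I')$, in which case it equals one.

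There are at most $2n^24^n$ such averages, and $4n^24^ne^{-m/32}<1$. By Hoeffding's inequality, some outcome makes all of them at most $1/4$ in absolute value. If $i\in I$, the set $E(i,I)$ gives a value of at least $3/8$. If $i\notin I$, every set in $\mathcal E$ gives at most $1/4$. □

## D Proof for Lemma A.1

From now on, $\Lambda=\ln(8NL\bar d/\epsilon)$. Normalize the $D=2L$ layers of $f_\theta\circ h_\psi$, and pad all matrices with zeros to size $\bar d\times\bar d$. Each is a contraction of nuclear norm at most $\nu$, and we may assume $\nu\le\bar d$. It suffices to obtain Hausdorff distance $C\epsilon$.

A *message* is a self-delimiting bit string assigned to some of the weights. Its decoder knows the $\mathbf x_i$, the activations and the numerical parameters, but not the weights. Networks with identical messages form a class, so it suffices to bound message lengths.

### D.1 Reduced Coordinates

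The $a$-th singular value of each matrix is at most $\min\{1,\nu/a\}$. We can therefore write

$$\mathbf W_l=\mathbf U_l\mathbf S\mathbf V_l^\top,\qquad \mathbf S=\operatorname{diag}\big(\min\{1,\nu/a\}\big)_{a\le\bar d},$$

with $\mathbf U_l$ a contraction and $\mathbf V_l$ orthogonal. The matrix $\mathbf S$ is the same for all networks. On input $\mathbf x$, set

$$\mathbf u_1=\mathbf V_1^\top\mathbf x,\qquad \mathbf y_l=\mathbf S\mathbf u_l,\qquad \mathbf u_{l+1}=\mathbf V_{l+1}^\top\sigma_l(\mathbf U_l\mathbf y_l).$$

Then $\mathbf u_l\in\mathbb B$ and $s(\mathbf x)=\|\sigma_D(\mathbf U_D\mathbf y_D)\|$. The map $G_l:\mathbf y_l\mapsto\mathbf y_{l+1}$ is 1-Lipschitz.

Define $|\mathbf p|_\star^2=\sum_aap_a^2$. For any contraction $\mathbf U$, the rows $\mathbf p_j$ of $\mathbf U\mathbf S$ lie in $\mathbb B$ and satisfy

$$\sum_j|\mathbf p_j|_\star^2\le\sum_aa\min\{1,\nu/a\}^2\le\nu^2\Lambda.\tag{1}$$

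The next three lemmas are proved in Appendices E, F and G. In the first two, $\eta\in[e^{-C\Lambda},1]$.

**Lemma D.1.** *Let $\Omega$ be a known set of at most $e^{C\Lambda}$ tuples $(\varphi_j,\chi_j)_{j\le\bar d}$ of 1-Lipschitz functions with $\varphi_j(0)=0$ and $|\chi_j(0)|\le1$. For contractions $\mathbf U,\mathbf V$, write*

$$\boldsymbol\varphi=\big(\varphi_j((\mathbf U\mathbf S\mathbf u)_j)\big)_j,\qquad \boldsymbol\chi=\big(\chi_j((\mathbf V\mathbf S\mathbf v)_j)\big)_j.$$

*The pair $(\mathbf U,\mathbf V)$ has a message of length at most $C\nu^2\Lambda^9/\eta^2$ that determines $\langle\boldsymbol\varphi,\boldsymbol\chi\rangle$ within $\eta(\|\boldsymbol\varphi\|+\|\boldsymbol\chi\|+\eta)$, for every tuple in $\Omega$ and all $\mathbf u,\mathbf v\in\mathbb B$.*

**Lemma D.2.** *Each orthogonal $\mathbf V$ has a message of length at most $C\nu^2\Lambda^9/\eta^2$ with the following property. For two matrices with the same message, the sets $\{\mathbf S\mathbf V^\top(\mathbf x_i)_{-E}:|E|\le k\}$ are within Hausdorff distance $C\eta$ for all $i$ and $k$.*

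Let $T_0$ be the least power of two with $T_0\ge2\nu$. Write $\mathbf u=\mathbf u_\le+\mathbf u_>$ for the split into coordinates up to $T_0$ and beyond it. Then

$$\|\mathbf S\mathbf u\|^2\le\|\mathbf u\|^2-\tfrac34\|\mathbf u_>\|^2.\tag{2}$$

**Lemma D.3.** *For a contraction $\mathbf U$, an orthogonal $\mathbf V$ and a normalized activation $\sigma$, there is a random message of expected length at most $C\nu^2\Lambda^7/\epsilon^2$ with the following property. Given any fixed $\mathbf u\in\mathbb B$, the decoder computes $\tilde{\mathbf y}$ such that, with $\mathbf u'=\mathbf V^\top\sigma(\mathbf U\mathbf S\mathbf u)$, every fixed $\mathbf y\in\mathbb B$ satisfies*

$$\mathbb E\|\tilde{\mathbf y}-\mathbf y\|^2\le\|\mathbf S\mathbf u'-\mathbf y\|^2+\frac{\epsilon^2}4\big(\|\mathbf u_>\|^2+\|\mathbf u'_>\|^2\big)+\frac{\epsilon^2}L.$$

### D.2 The Bound $L^3\nu^2$

Apply Lemma D.1 to $(\mathbf U_l,\mathbf V_{l+1})$, with $\varphi_j=\sigma_l$ and $\chi_j$ the identity. The message determines $\langle G_l(\mathbf S\mathbf u),\mathbf v\rangle$ within $3\eta$. Two maps $G_l$ with the same message thus differ by at most $6\eta$ on $\mathbf S\mathbb B$.

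For the last layer, take $\mathbf U=\mathbf V=\mathbf U_D$, $\varphi_j=\chi_j=\sigma_D$ and $\mathbf v=\mathbf u$. For two layers with the same message, the output norms $s,s'$ at $\mathbf S\mathbf u$ satisfy $|s^2-s'^2|\le2\eta(s+s')+2\eta^2$. Dividing by $s+s'$ when it exceeds $3\eta$ shows that $|s-s'|\le3\eta$ in all cases.

Use these messages and Lemma D.2 with $\eta=\epsilon/D$. The errors add up to $C\epsilon$, and the total length is at most $CL^3\nu^2\Lambda^9/\epsilon^2$.

### D.3 The Bound $L\nu^3$

Put $t=1+\lceil\log_2(1/\epsilon)\rceil\le C\Lambda$. If $t\ge D$, the preceding length is at most $CL\nu^2\Lambda^{11}/\epsilon^2$, and we are done. Assume $t<D$.

**The first layers.** Use Lemma D.2 and the messages for $G_1,\dots,G_{t-1}$, with $\eta=\epsilon/t$. Their total length is at most $CL\nu^2\Lambda^{11}/\epsilon^2$. Within a class, the sets of values of $\mathbf y_t$ produced by at most $k$ deletions from $\mathbf x_i$ are within Hausdorff distance $C\epsilon$.

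The diagonal entries of $\mathbf S$ beyond index $4\nu$ are below $1/4$. A $1/4$-net in the leading coordinates shows that $\mathbf S$ maps any ball into a union of at most $9^{4\nu}$ balls of half the radius. All other maps involved are 1-Lipschitz. For any one network, all values of $\mathbf u_t$ therefore lie within $\epsilon$ of a set $\mathcal Z\subset\mathbb B$ of size at most $e^{C\nu\Lambda}$.

In each class, fix a representative and its set $\mathcal Z$. For every network in the class, each relevant $\mathbf y_t$ lies within $C\epsilon$ of $\mathbf S\mathcal Z$. The map $\Phi:\mathbf y_t\mapsto s$ is 1-Lipschitz. It thus remains to determine $\Phi(\mathbf S\mathbf u)$ within $C\epsilon$ for all $\mathbf u\in\mathcal Z$.

**The remaining layers.** Draw independent messages from Lemma D.3 for $(\mathbf U_l,\mathbf V_{l+1})$, $t\le l<D$. Fix $\mathbf u_t\in\mathcal Z$, and let $\mathbf u_l$ be its true trajectory. The decoder starts at $\hat{\mathbf u}_t=\mathbf u_t$, computes $\tilde{\mathbf y}_{l+1}$ from $\hat{\mathbf u}_l$, and sets

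$$\hat{\mathbf u}_{l+1}=\arg\min_{\mathbf u\in\mathbb B}\ \|\mathbf S\mathbf u-\tilde{\mathbf y}_{l+1}\|^2+\epsilon^2\|\mathbf u_>\|^2.$$

Let $\Psi_l=\|\mathbf S(\hat{\mathbf u}_l-\mathbf u_l)\|^2+\epsilon^2\|(\hat{\mathbf u}_l)_>\|^2$. Expand the quadratic objective around its constrained minimizer and evaluate it at $\mathbf u_{l+1}$. The linear term is nonnegative, so

$$\Psi_{l+1}\le\|\mathbf S\mathbf u_{l+1}-\tilde{\mathbf y}_{l+1}\|^2+\epsilon^2\|(\mathbf u_{l+1})_>\|^2.$$

Put $\boldsymbol\Delta=\mathbf V_{l+1}^\top\sigma_l(\mathbf U_l\mathbf S\hat{\mathbf u}_l)-\mathbf u_{l+1}$, so that $\|\boldsymbol\Delta\|\le\|\mathbf S(\hat{\mathbf u}_l-\mathbf u_l)\|$. Conditionally on the earlier messages, Lemma D.3 and (2) give

$$\begin{aligned}\mathbb E\Psi_{l+1}&\le\|\boldsymbol\Delta\|^2-\tfrac34\|\boldsymbol\Delta_>\|^2+\tfrac{\epsilon^2}4\|(\hat{\mathbf u}_l)_>\|^2+\tfrac{\epsilon^2}2\|\boldsymbol\Delta_>\|^2+\tfrac{3\epsilon^2}2\|(\mathbf u_{l+1})_>\|^2+\tfrac{\epsilon^2}L\\&\le\Psi_l+\tfrac{3\epsilon^2}2\|(\mathbf u_{l+1})_>\|^2+\tfrac{\epsilon^2}L.\end{aligned}$$

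Since $\|\mathbf u_{l+1}\|\le\|\mathbf S\mathbf u_l\|$, inequality (2) telescopes to $\sum_l\|(\mathbf u_l)_>\|^2\le4/3$. Together with $\Psi_t\le\epsilon^2$, this yields $\mathbb E\Psi_D\le5\epsilon^2$.

Add the last-layer message from Section D.2 with $\eta=\epsilon$, and evaluate at $\mathbf S\hat{\mathbf u}_D$ a fixed layer having that message. By Markov's inequality, the result is within $8\epsilon$ of $\Phi(\mathbf S\mathbf u_t)$ with probability at least $4/5$.

Take the median over $C\nu\Lambda$ independent copies of the random messages. By Hoeffding's inequality and a union bound, it is accurate on all of $\mathcal Z$ with probability at least $1/2$. By Markov's inequality, the copies have total length at most $CL\nu^3\Lambda^8/\epsilon^2$ with probability at least $3/4$. Some outcome has both properties.

The full message has length at most $CL\nu^3\Lambda^{11}/\epsilon^2$. Taking the better of the two constructions proves the lemma. □

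## E Proof for Lemma D.1

**Sketches.** Let $\mathbf p\in\mathbb B$, let $T\ge1$ be an integer, and let $\pi$ be a distribution on $[\bar d]$ with $\pi_a\ge1/(2\bar d)$. Draw $a_1,\dots,a_T$ independently from $\pi$ and set

$$\operatorname{sk}_T(\mathbf p)=\sum_{a\le T}p_a\mathbf e_a+\frac1T\sum_{i:\,a_i>T}\frac{p_{a_i}}{\pi_{a_i}}\mathbf e_{a_i}.$$

This vector has mean $\mathbf p$ and at most $2T$ nonzero entries, each bounded by $2\bar d$. Its covariance is dominated by $\operatorname{diag}(\mathbf 1_{a>T}\,p_a^2/(T\pi_a))$. It equals $\mathbf p$ when $T\ge\bar d$.

For a nonzero weight vector $\mathbf p$, choose $\pi_a\ge ap_a^2/(2|\mathbf p|_\star^2)$. For a query vector $\mathbf u$, choose $\pi_a\ge u_a^2/2$. Then

$$\mathbb E\langle\operatorname{sk}_T(\mathbf p)-\mathbf p,\mathbf u\rangle^2\le\frac{2|\mathbf p|_\star^2}{T^2}\sum_{a>T}u_a^2,\qquad \mathbb E\|\operatorname{sk}_T(\mathbf p)-\mathbf p\|^2\le\frac{2\Lambda|\mathbf p|_\star^2}T.\tag{3}$$

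If the two sketches are independent, with covariances $\mathbf C_p$ and $\mathbf C_u$, then

$$\operatorname{Var}\langle\operatorname{sk}_T(\mathbf p),\operatorname{sk}_T(\mathbf u)\rangle=\mathbf u^\top\mathbf C_p\mathbf u+\mathbf p^\top\mathbf C_u\mathbf p+\operatorname{tr}(\mathbf C_p\mathbf C_u)\le\frac{8\Lambda|\mathbf p|_\star^2}{T^2}.\tag{4}$$

**Estimating one term.** Let $\mathbf p_j$ and $\mathbf q_j$ be the rows of $\mathbf U\mathbf S$ and $\mathbf V\mathbf S$. Let $N_j$ be the least positive multiple of $1/\bar d$ that is at least $\max\{|\mathbf p_j|_\star,|\mathbf q_j|_\star\}$. By (1), $\sum_jN_j^2\le C\nu^2\Lambda$.

Put $\beta_{j,T}=7\sqrt\Lambda N_j/T$. We use levels $T=1,2,4,\dots,T_*$, where $T_*\le C\nu\Lambda/\eta$ is fixed large enough that $\sum_j\beta_{j,T_*}^2\le(\eta/8)^2$.

At level $T\ge2$, estimate $\langle\mathbf p_j,\mathbf u\rangle$ by the median of the inner products of $R=C\Lambda$ independent pairs of sketches. Round each sketch entry to $C\Lambda$ bits, finely enough to change each inner product by at most $1/(\bar dT)$. By (4) and the inequalities of Chebyshev and Hoeffding, the error exceeds $\beta_{j,T}$ with probability at most $e^{-R/8}$. At level $1$, use the estimate zero, whose error is at most $\beta_{j,1}$.

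Apply $\varphi_j$ to the estimate, then apply the shrinkage $y\mapsto\operatorname{sign}(y)(|y|-\beta_{j,T})_+$, and finally clip to $[-2,2]$. Call the result $A_{j,T}$, and note that $A_{j,1}=0$. Define $B_{j,T}$ in the same way from $\mathbf q_j$, $\mathbf v$ and $\chi_j$. When the estimate is accurate,

$$|A_{j,T}|\le|\boldsymbol\varphi_j|,\qquad |A_{j,T}-\boldsymbol\varphi_j|\le2\beta_{j,T},\tag{5}$$

and likewise for $B_{j,T}$ and $\boldsymbol\chi_j$.

Write $M=\|\boldsymbol\varphi\|+\|\boldsymbol\chi\|+\eta$. Inaccurate estimates contribute at most $C\bar de^{-R/8}$ to the following sum. With the constant in $R$ large enough, (5) and Cauchy–Schwarz give

$$\Big|\sum_j\mathbb E A_{j,T_*}B_{j,T_*}-\langle\boldsymbol\varphi,\boldsymbol\chi\rangle\Big|\le\eta M/2.\tag{6}$$

**Telescoping.** Draw an index $J$ with probabilities $\varpi_j=N_j^2/\sum_iN_i^2$. For $T\ge2$, put

$$Y_T=\big(A_{J,T}B_{J,T}-A_{J,T/2}B_{J,T/2}\big)/\varpi_J.$$

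The sum in (6) equals $\sum_T\mathbb EY_T$. When all four estimates are accurate, (5) bounds the numerator by $6\beta_{J,T}(|\boldsymbol\varphi_J|+|\boldsymbol\chi_J|)$. It is always bounded by $8$. The quantities $\bar d$, $T$, $1/\eta$ and $1/\varpi_j$ are at most $e^{C\Lambda}$, so a large enough constant in $R$ gives

$$\mathbb EY_T^2\le C\Lambda^2\nu^2M^2/T^2.\tag{7}$$

**The message.** The variable $Y_T$ is a fixed function of two independent records.

- The *query record* $\xi$ contains the tuple from $\Omega$ and the sketches of $\mathbf u,\mathbf v$. Its law does not depend on the weights.
- The *weight record* contains $J$, $N_J$, $\sum_jN_j^2$ and the sketches of $\mathbf p_J,\mathbf q_J$. Its law does not depend on the query.

Each record takes at most $CT\Lambda^2$ bits.

At level $T$, draw $n_1$ groups of $n_2$ independent weight records, where $n_1=CT\Lambda^2$ and $n_2=\lceil C\Lambda^4\nu^2/(T\eta)^2\rceil$. For each possible $\xi$, let $\hat Y_T(\xi)$ be the median of the group means of $Y_T$. Except with probability $e^{-n_1/8}$,

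$$\big|\hat Y_T(\xi)-\mathbb E[Y_T\mid\xi]\big|\le2\sqrt{\mathbb E[Y_T^2\mid\xi]/n_2}.$$

By a union bound, some choice of weight records satisfies this for every $\xi$. These records, over all levels, form the message.

The decoder outputs $\sum_T\mathbb E_\xi\hat Y_T(\xi)$. There are at most $C\Lambda$ levels. By Jensen's inequality, (7) and the choice of $n_2$, the output is within $\eta M/2$ of $\sum_T\mathbb EY_T$. With (6), this gives the claimed accuracy.

Since $T\le T_*$, the ceiling in $n_2$ costs only a constant factor. Each level takes $Cn_1n_2T\Lambda^2\le C\nu^2\Lambda^8/\eta^2$ bits, which gives the claimed length. □

## F Proof for Lemma D.2

Let $\mathbf P=\mathbf S\mathbf V^\top$. Its columns $\mathbf p_j$ satisfy (1). Put $\eta_0=\eta/\Lambda$ and $n_j=\lfloor|\mathbf p_j|_\star/\eta_0\rfloor$, so that $\sum_jn_j^2\le K:=\nu^2\Lambda/\eta_0^2$. The message begins with a list of the nonzero $n_j$.

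For a sample $\mathbf x$ among the $\mathbf x_i$, call $j$ *heavy* if $|x_j|n_j\ge1$, and *light* otherwise. The decoder knows this partition. Every light index satisfies

$$|x_j|\,|\mathbf p_j|_\star\le|x_j|(n_j+1)\eta_0\le2\eta_0.\tag{8}$$

**Heavy indices.** For $A=1,2,4,\dots$, let $\mathbf P_A$ consist of the rows $A\le a<2A$ of $\mathbf P$. By (1), $\|\mathbf P_A\|_F^2\le\nu^2\Lambda/A$. Store the columns of $\mathbf P_A$ with $n_j^2>A$, which takes at most $K$ numbers. Let $\mathbf R$ be $\mathbf P_A$ with those columns set to zero.

While there are unit vectors $\mathbf a,\mathbf b$, with $\mathbf b$ having at most $A$ nonzero entries, such that $c=\mathbf a^\top\mathbf R\mathbf b>\eta_0$, store $(c,\mathbf a,\mathbf b)$ and subtract $c\mathbf a\mathbf b^\top$ from $\mathbf R$. Each step lowers $\|\mathbf R\|_F^2$ by $c^2$. There are thus at most $K/A$ steps, each storing $O(A)$ numbers. Using $C\Lambda$ bits per number changes the stored matrix by at most $\eta_0$ in spectral norm.

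A heavy index with $n_j^2\le A$ has $x_j^2\ge1/A$, so there are at most $A$ such indices. For any set $E$ of heavy indices, the decoder uses the stored columns where $n_j^2>A$ and the rank-one terms on the rest. This determines $\mathbf P_A\mathbf x_E$ within $C\eta_0$. Over all blocks, $CK\Lambda^2$ bits determine $\mathbf P\mathbf x_E$ within $C\eta$.

**Fractional deletion of light indices.** Define the convex set

$$\mathcal K_k(\mathbf x)=\Big\{\sum_{j\text{ light}}\lambda_jx_j\mathbf p_j:\ 0\le\lambda_j\le1,\ \sum_j\lambda_j\le k\Big\}.$$

By linear programming duality, its support function at $\mathbf u\in\mathbb B$ is

$$\min_{0\le t\le1}\Big[kt+\sum_{j\text{ light}}\big(x_j\langle\mathbf p_j,\mathbf u\rangle-t\big)_+\Big].$$

Rounding $t$ up to a multiple of $\eta/\bar d$ increases the bracket by at most $\eta$.

Apply Lemma D.1 to the pair $(\mathbf V,0)$. For each sample and each grid value $t$, take $\chi_j\equiv|x_j|$. Take $\varphi_j(y)=(x_jy-t)_+/|x_j|$ for light $j$ with $x_j\ne0$, and $\varphi_j=0$ otherwise. For each sample, also include the tuple with $\chi_j\equiv|x_j|$ and $\varphi_j(y)=\operatorname{sign}(x_j)y$.

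In every case $\|\boldsymbol\varphi\|,\|\boldsymbol\chi\|\le1$. The resulting message determines $\mathbf P\mathbf x$ and all the support functions within $C\eta$. For two matrices with the same message, the sets $\mathcal K_k(\mathbf x)$ are therefore within Hausdorff distance $C\eta$.

**Rounding.** We use two published results.

- Vectors of Euclidean norm at most one in $\mathbb R^q$ admit signs whose signed sum has sup norm at most $C\sqrt{\ln(2q)}$ [Banaszczyk, 1998].
- Suppose every subfamily of vectors $\mathbf b_j$ admits a signed sum of sup norm at most $H$. Then, for any $\lambda_j\in[0,1]$, some set $E$ satisfies $\|\sum_j(\lambda_j-\mathbf 1_{j\in E})\mathbf b_j\|_\infty\le H$ [Lovász et al., 1986].

Apply them to the vectors $\mathbf b_j=\big(\eta_0,(\sqrt a\,x_jp_{ja})_a\big)$ for light $j$. By (8), these have norm at most $3\eta_0$. For any point of $\mathcal K_k(\mathbf x)$, we obtain a set $E$ of light indices with $|E|\le k+C\sqrt\Lambda$. The squared distance from $\mathbf P\mathbf x_E$ to that point is at most $C\eta_0^2\Lambda\sum_a1/a\le C\eta^2$.

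By (8), discarding the excess indices costs at most $C\sqrt\Lambda\eta_0$. Every point of $\mathcal K_k(\mathbf x)$ is thus within $C\eta$ of some $\mathbf P\mathbf x_E$ with $E$ light and $|E|\le k$.

**Conclusion.** Let $\mathbf P$ and $\mathbf P'$ have the same message. Split a deletion set $E$ into its heavy part $E_h$ and light part $E_l$. Since $\mathbf P\mathbf x_{E_l}\in\mathcal K_{|E_l|}(\mathbf x)$, the last two steps give a light set $E_l'$ with

$$|E_l'|\le|E_l|,\qquad \|\mathbf P\mathbf x_{E_l}-\mathbf P'\mathbf x_{E_l'}\|\le C\eta.$$

The two matrices also agree within $C\eta$ on $\mathbf x$ and on $\mathbf x_{E_h}$. Hence $E'=E_h\cup E_l'$ satisfies $|E'|\le|E|$ and $\|\mathbf P\mathbf x_{-E}-\mathbf P'\mathbf x_{-E'}\|\le C\eta$. Exchanging the two matrices completes the proof. □

## G Proof for Lemma D.3

We use the weight sketches of Appendix E, initially without rounding. Let $\mathbf p_j$ be the rows of $\mathbf U\mathbf S$, and let $\mathbf h=\sigma(\mathbf U\mathbf S\mathbf u)$.

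**Estimating a neuron.** Let $T$ run through $2T_0,4T_0,\dots$, up to the first value that is at least $\bar d$. The range is empty if $T_0\ge\bar d$. With independent sketches in every term and independent $\xi_T\sim\operatorname{Bernoulli}(T_0/T)$, define

$$\tilde h_j=\sigma(\langle\operatorname{sk}_{T_0}\mathbf p_j,\mathbf u\rangle)+\sum_T\frac{T\xi_T}{T_0}\Big[\sigma(\langle\operatorname{sk}_T\mathbf p_j,\mathbf u\rangle)-\sigma(\langle\operatorname{sk}_{T/2}\mathbf p_j,\mathbf u\rangle)\Big].$$

The expectations telescope to $h_j$. By (3),

$$\operatorname{Var}\tilde h_j\le|\mathbf p_j|_\star^2\|\mathbf u_>\|^2\Big(\frac2{T_0^2}+\sum_T\frac{10}{TT_0}\Big).$$

Inequality (1) then gives $\sum_j\operatorname{Var}\tilde h_j\le C\Lambda\|\mathbf u_>\|^2$. Only the first sketch and those with $\xi_T=1$ must be stored. They contain at most $C\nu\Lambda$ numbers in expectation and do not depend on $\mathbf u$.

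**Estimating the layer.** Let $\mathbf S'$ be $\mathbf S$ with its first $T_0$ diagonal entries replaced by one. Let $\mathbf q_j$ be the rows of $\mathbf V\mathbf S'$, and put $\tilde{\mathbf q}_j=\operatorname{sk}_{T_0}(\mathbf q_j)$, independently of $\tilde h_j$.

We have $\sum_j\|\mathbf q_j\|^2\le C\nu$ and $\sum_j|\mathbf q_j|_\star^2\le C\nu^2\Lambda$. By (3), $\sum_j\mathbb E\|\tilde{\mathbf q}_j\|^2\le C\nu\Lambda^2$. We can therefore choose probabilities

$$\varpi_j\ge\max\Big\{\frac1{2\bar d},\ \frac{\mathbb E\|\tilde{\mathbf q}_j\|^2}{C\nu\Lambda^2}\Big\}.$$

Start from $\mathbf g_0=0$. Let $\mathbf g_{i+1}$ be the average of $K=\lceil C\nu\Lambda^3/\epsilon^2\rceil$ fresh independent copies of

$$(\mathbf g_i)_\le+\frac{\tilde{\mathbf q}_J}{\varpi_J}\Big(\tilde h_J-\langle\mathbf q_J,(\mathbf g_i)_\le\rangle\Big),\qquad J\sim\varpi.$$

The decoder can evaluate the inner product because $\tilde{\mathbf q}_J$ contains the first $T_0$ coordinates of $\mathbf q_J$. The conditional mean of $\mathbf g_{i+1}$ is

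$$(\mathbf g_i)_\le+\mathbf S'\mathbf V^\top\big(\mathbf h-\mathbf V(\mathbf g_i)_\le\big)=\mathbf S'\mathbf u'.$$

Its conditional mean squared error is at most

$$\frac{C\nu\Lambda^2}K\Big(\|\mathbf u'-(\mathbf g_i)_\le\|^2+C\Lambda\|\mathbf u_>\|^2\Big).$$

Now $\|\mathbf u'-(\mathbf g_i)_\le\|^2\le\|\mathbf u'_>\|^2+\|\mathbf S'\mathbf u'-\mathbf g_i\|^2$. The errors $e_i=\mathbb E\|\mathbf g_i-\mathbf S'\mathbf u'\|^2$ consequently satisfy

$$e_0\le1,\qquad e_{i+1}\le\frac{\epsilon^2}8\big(e_i+\|\mathbf u_>\|^2+\|\mathbf u'_>\|^2\big).$$

After $I=\lceil C\Lambda\rceil$ rounds,

$$e_I\le\frac{\epsilon^2}4\big(\|\mathbf u_>\|^2+\|\mathbf u'_>\|^2\big)+\frac{\epsilon^2}{2L}.$$

Output $\tilde{\mathbf y}=\mathbf S(\mathbf S')^{-1}\mathbf g_I$. It has mean $\mathbf S\mathbf u'$ and mean squared error at most $e_I$. The bias–variance identity gives the claimed inequality, with $\epsilon^2/(2L)$ to spare.

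**Length.** The message consists of the sketches and the factors $1/\varpi_J$. In expectation it contains at most $CIK\nu\Lambda\le C\nu^2\Lambda^5/\epsilon^2$ numbers, each bounded by $2\bar d$.

Each round is an affine map. Uniformly in $\mathbf u\in\mathbb B$, its coefficients are bounded by $e^{C\Lambda}$ and are $e^{C\Lambda}$-Lipschitz in the stored numbers. Storing each number to $C\Lambda^2$ bits therefore changes $\tilde{\mathbf y}$ by at most $\epsilon^2/(20L)$. Since $\mathbb E\|\tilde{\mathbf y}-\mathbf y\|^2\le5$ before rounding, the spare term absorbs this change. The expected length is at most $C\nu^2\Lambda^7/\epsilon^2$. □
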